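\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\def\vzero{{\bm{0}}}
\def\vb{{\bm{b}}}
\def\vp{{\bm{p}}}
\def\vq{{\bm{q}}}
\def\vr{{\bm{r}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vx{{\bm{x}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\gH{{\mathcal{H}}}
\def\gP{{\mathcal{P}}}
\def\gS{{\mathcal{S}}}
\def\gW{{\mathcal{W}}}
\def\gX{{\mathcal{X}}}
\def\gY{{\mathcal{Y}}}
\def\gZ{{\mathcal{Z}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rep}[1]{{\langle #1\rangle}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
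\newtheorem{remark}[theorem]{Remark}

\title{A Short Convergence Proof for Proximal Splitting Algorithms\\ with Learned Variable Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the two convergence theorems of Suzuki and Ono for learned variable metric (LVM), which concern the proximal gradient method with a quadratic term and the primal-dual hybrid gradient method in real Hilbert spaces.
LVM interpolates finitely many representative metrics along the iterations, and the resulting sequence need not be monotone.
The existing analysis therefore (i) shows that the changes of the metric are summable and (ii) reduces each algorithm to a general theorem on variable metrics.
We remove both steps.
From some iteration $N$ on, multiplying the $n$th metric by the scalar $(n+c)/(n-N)$, where $c$ is the time constant of LVM, produces a nonincreasing sequence with an explicit limit.
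The elementary argument for a fixed metric then applies to both algorithms at once.
It uses only textbook facts, and it needs the spectral condition only for the last representative metric.
Another choice of the scalars gives the theorems of Suzuki and Ono for general metric sequences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many tasks in imaging and signal processing lead to a convex problem of the form
\begin{equation}
\label{eq:problem}
  \underset{\vx\in\gX}{\text{minimize}}\quad f(\vx)+g(L\vx).
\end{equation}
Here $L$ is a bounded linear operator between real Hilbert spaces $\gX$ and $\gY$, and the functions $f$ and $g$ are proper, lower semicontinuous, and convex.
Two standard solvers are the proximal gradient (PG) method \citep{Bauschke2017}, for $L=\Id$ and smooth $f$, and the primal-dual hybrid gradient (PDHG) method \citep{ChambollePock2011}.
Their speed depends strongly on the metric in which the proximal steps are taken.

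\citet{SuzukiOno2026} introduced learned variable metric (LVM), in which a neural network outputs a few metrics and the solver interpolates between them as it runs.
Their main results, Theorems~3.3 and~3.4 there, state that PG with a quadratic term and PDHG converge weakly for every output of the network, once that output is rescaled by a spectral factor.
This paper simplifies the proof of these results.

\begin{table}[t]
  \centering
  \small
  \caption{Tools required by different proofs of convergence with LVM.}
  \label{tab:comparison}
  \vspace{1mm}
  \setlength{\tabcolsep}{4pt}
  \begin{tabular}{l c c l}
    \toprule
    \textbf{Proof}
    & \begin{tabular}[b]{@{}c@{}}\textbf{Summability}\\\textbf{estimate}\end{tabular}
    & \begin{tabular}[b]{@{}c@{}}\textbf{Maximal}\\\textbf{monotonicity}\end{tabular}
    & \begin{tabular}[b]{@{}l@{}}\textbf{Imported variable}\\\textbf{metric theorem}\end{tabular}\\
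    \midrule
    \citet{SuzukiOno2026}, PG & $\checkmark$ & & Quasi-Fej\'er sequences\\
    \citet{SuzukiOno2026}, PDHG & $\checkmark$ & $\checkmark$ & Proximal point\\
    Reduction to \citet{Combettes2014ICIP} & $\checkmark$ & $\checkmark$ & Forward-backward\\
    \midrule
    \textbf{This paper}, PG and PDHG & & & None\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Related Work}
\label{sec:related}

\paragraph{Convergence with LVM.}
Table~\ref{tab:comparison} compares the available routes.
\citet{SuzukiOno2026} bound the total variation of the interpolation coefficients and deduce that the metrics satisfy $(1+\eta_n)P_{n+1}\succeq P_n$ with summable $\{\eta_n\}$.
They then treat the two algorithms separately.
For PG, they apply the theory of variable metric quasi-Fej\'er sequences \citep{CombettesVu2013}.
For PDHG, they transfer the summability condition to a block operator and its inverse, and apply the proximal point case of \citet[Theorem~4.1]{CombettesVu2014}.
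Besides these two imported theorems, the analysis uses five lemmas, two propositions, and two intermediate theorems.
One can instead invoke the more general forward-backward theorem stated by \citet[Theorem~3.1]{Combettes2014ICIP}, but the summability estimate is still needed, and the convergence argument then lies inside the cited result.

\paragraph{Fixed Metrics.}
The classical way to prove weak convergence goes back to \citet{Opial1967}: the distance to each solution decreases, every weak cluster point is a solution, and hence there is only one cluster point.
\citet{HeYuan2012} recognized PDHG as a proximal point method in a block metric, whose positivity under a spectral condition is shown by \citet{PockChambolle2011}.
The form in which we write both algorithms is a special case of the formulations of \citet{Condat2013} and \citet{Vu2013}.

\paragraph{Weighted and Nonincreasing Metrics.}
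Multiplying the inequality of each iteration by a weight is the scalar case of the testing technique of \citet{Valkonen2020}, whose weak convergence result (Proposition~2.6 there) takes the weighted metric to be constant.
Nonincreasing metrics are assumed by \citet{Banert2021}, who conclude by the theorem of \citet{CombettesVu2013}.
The proof of Lemma~2.3 in the latter work makes a metric sequence monotone by dividing it by partial products of $1+\eta_n$, in order to show that the metrics have a pointwise limit.
We borrow the idea of weighting from these works.

\subsection{Contributions}
\label{sec:contributions}

The general theory is designed for metrics about which little is known, whereas the metrics of LVM are given by a formula.
This suggests the following question.
\emph{Can convergence with LVM be proved as easily as convergence with a fixed metric?}
We show that it can.

\begin{itemize}
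  \item We find explicit weights that make the metrics of LVM eventually nonincreasing. The resulting identity replaces all the estimates on the variation of the metrics (Section~\ref{sec:weights}).
  \item We prove both convergence theorems by a single run of the classical argument. The hypotheses are slightly weaker than the original ones, as only the last representative metric has to be rescaled (Section~\ref{sec:convergence}).
  \item By changing the weights, we also recover Theorems~2.1 and~2.2 of \citet{SuzukiOno2026} on general metric sequences, although the proof for LVM no longer passes through them (Section~\ref{sec:general}).
\end{itemize}

To our knowledge, the identity for LVM and its use to bypass the summability condition are new.
The remaining steps are classical, and we write them out in full.

\section{Preliminaries}
\label{sec:prelim}

Let $\gH$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$.
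We write $\gS(\gH)$ for the bounded self-adjoint operators on $\gH$, ordered by the L\"owner relation $\succeq$, and put $\|\vx\|_U^2:=\ip{\vx}{U\vx}$ when $U\succeq0$.
A \emph{metric} is an element of $\gP_\alpha(\gH):=\{U\in\gS(\gH)\mid U\succeq\alpha\Id\}$ for some $\alpha>0$.
Inverses, positive multiples, and convex combinations of metrics are metrics.
The class of proper lower-semicontinuous convex functions on $\gH$ is $\Gamma_0(\gH)$.
A function $\varphi\in\Gamma_0(\gH)$ has the conjugate $\varphi^*\in\Gamma_0(\gH)$, the subdifferential $\partial\varphi$, and, for each metric $U$, the proximity operator
\begin{equation*}
  \prox_\varphi^U(\vx):=\argmin_{\vu\in\gH}\ \varphi(\vu)+\tfrac12\|\vx-\vu\|_U^2.
\end{equation*}
The textbook facts that we use are listed in Appendix~\ref{app:prelim}.

\subsection{Proximal Splitting Algorithms in a Common Form}
\label{sec:algorithms}

\paragraph{PG with a quadratic term.}
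Take $L=\Id$ and $f=\frac12\|A\cdot-\vb\|^2$, where $A$ is a bounded linear operator from $\gX$ to a real Hilbert space $\gW$ and $\vb\in\gW$.
Given metrics $P_n$ on $\gX$ and any initial point, PG iterates
\begin{equation}
\label{eq:pg}
  \vx_{n+1}=\prox_g^{P_n^{-1}}\bigl(\vx_n-P_nA^*(A\vx_n-\vb)\bigr).
\end{equation}

\paragraph{PDHG.}
For arbitrary $f\in\Gamma_0(\gX)$, $g\in\Gamma_0(\gY)$, and $L$, PDHG seeks a pair $(\vx,\vy)\in\gX\times\gY$ with
\begin{equation}
\label{eq:inclusion}
  -L^*\vy\in\partial f(\vx)\qquad\text{and}\qquad L\vx\in\partial g^*(\vy).
\end{equation}
Given metrics $P_n$ on $\gX$ and $Q_n$ on $\gY$ and any initial pair, it iterates
\begin{equation}
\label{eq:pdhg}
\left\lfloor
\begin{array}{l}
  \vx_{n+1}=\prox_f^{P_n^{-1}}\bigl(\vx_n-P_nL^*\vy_n\bigr),\\[2pt]
  \vy_{n+1}=\prox_{g^*}^{Q_n^{-1}}\bigl(\vy_n+Q_nL(2\vx_{n+1}-\vx_n)\bigr).
\end{array}
\right.
\end{equation}

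\paragraph{Common form.}
For PG, let $\gZ:=\gX$, $\vz_n:=\vx_n$, and
\begin{equation}
\label{eq:data-pg}
  h:=g-\ip{A^*\vb}{\cdot},\qquad C:=A^*A,\qquad S:=0,\qquad V_n:=P_n^{-1}.
\end{equation}
For PDHG, let $\gZ:=\gX\times\gY$, $\vz_n:=(\vx_n,\vy_n)$, and
\begin{equation}
\label{eq:data-pdhg}
  h(\vx,\vy):=f(\vx)+g^*(\vy),\quad C:=0,\quad
  S:=\begin{pmatrix}0&L^*\\-L&0\end{pmatrix},\quad
  V_n:=\begin{pmatrix}P_n^{-1}&-L^*\\-L&Q_n^{-1}\end{pmatrix}.
\end{equation}
In both cases $h\in\Gamma_0(\gZ)$, $C\succeq0$, $S^*=-S$, and $V_n\in\gS(\gZ)$.
As checked in Appendix~\ref{app:prelim}, the updates read
\begin{equation}
\label{eq:common}
  V_n(\vz_n-\vz_{n+1})-C\vz_n-S\vz_{n+1}\in\partial h(\vz_{n+1}),
\end{equation}
and the solutions of (\ref{eq:problem}) for PG, or of (\ref{eq:inclusion}) for PDHG, form the set
\begin{equation}
\label{eq:solutions}
  Z:=\{\vp\in\gZ\mid-(C+S)\vp\in\partial h(\vp)\}.
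\end{equation}

\subsection{The Metrics of LVM}
\label{sec:lvm}

We recall the construction of \citet{SuzukiOno2026}.
Fix an integer $m\ge2$ and a constant $c>0$, and put $s_n:=n/(n+c)$ and $\sigma_j:=(j-1)/(m-1)$ for $1\le j\le m$.
The hat functions $\psi_j(s):=\max\{1-(m-1)|s-\sigma_j|,0\}$ are the coefficients of piecewise linear interpolation at the nodes $\sigma_j$, so they are nonnegative and sum to one on $[0,1]$.
From \emph{representative metrics} $P_\rep{j}$ on $\gX$ and, for PDHG, $Q_\rep{j}$ on $\gY$, LVM forms
\begin{equation}
\label{eq:lvm}
  P_n:=\biggl(\sum_{j=1}^m\psi_j(s_n)P_\rep{j}^{-1}\biggr)^{-1},\qquad
  Q_n:=\biggl(\sum_{j=1}^m\psi_j(s_n)Q_\rep{j}^{-1}\biggr)^{-1}.
\end{equation}
The network supplies arbitrary metrics $\widetilde P_\rep{j}$ and $\widetilde Q_\rep{j}$, which are rescaled with a margin $\rho\in(0,1)$:
\begin{equation}
\label{eq:rescale}
  P_\rep{j}:=\frac{2\rho\,\widetilde P_\rep{j}}{\|A\widetilde P_\rep{j}^{1/2}\|^2}\quad\text{for PG},\qquad
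  (P_\rep{j},Q_\rep{j}):=\frac{\rho\,(\widetilde P_\rep{j},\widetilde Q_\rep{j})}{\|\widetilde Q_\rep{j}^{1/2}L\widetilde P_\rep{j}^{1/2}\|}\quad\text{for PDHG}.
\end{equation}
We denote by $V_\rep{j}$ the operator obtained from $V_n$ by substituting $P_\rep{j}$ for $P_n$ and $Q_\rep{j}$ for $Q_n$.
Since $V_n$ is affine in $P_n^{-1}$ and $Q_n^{-1}$, (\ref{eq:lvm}) gives $V_n=\sum_{j=1}^m\psi_j(s_n)V_\rep{j}$.

\section{Convergence by Weighting the Metrics}
\label{sec:main}

One step of (\ref{eq:common}) compares two distances to a solution, both measured in $V_n$.
These comparisons cannot be chained directly, because $V_{n+1}$ may exceed $V_n$ in some directions.
However, each comparison remains true when $V_n$ is multiplied by a positive scalar, and we are free to choose the scalars.
They enter only the analysis and leave the algorithms unchanged.

\subsection{Nonincreasing Metrics from Scalar Weights}
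\label{sec:weights}

After finitely many iterations, $s_n$ stays in the last interval $[\sigma_{m-1},1]$, and $V_n$ moves toward $V_\rep{m}$ along a line segment.
Dividing by the coefficient of $V_\rep{m}$ leaves only one varying coefficient, which decreases to zero.
The next proposition, proved in Appendix~\ref{app:weights}, makes this precise.

\begin{proposition}
\label{prop:weights}
Let the metrics be given by (\ref{eq:lvm}). Then $\|V_n-V_\rep{m}\|\to0$, and, for all integers $n>N\ge(m-2)c$,
\begin{equation}
\label{eq:key}
  \frac{n+c}{n-N}\,V_n=V_\rep{m}+\frac{N+c}{n-N}\,V_N.
\end{equation}
\end{proposition}

If $V_N\succeq0$, the right-hand side of (\ref{eq:key}) is nonincreasing in $n$ and converges in norm.
This is all that the argument for a fixed metric requires, as the following statement shows (see Appendix~\ref{app:fejer}).

\begin{proposition}
\label{prop:fejer}
Let $\{\vz_n\}$ satisfy (\ref{eq:common}), and let $Z\neq\emptyset$.
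Let $\zeta>0$, let $N\in\N$, and set $W_n:=\lambda_nV_n$ for $n>N$, where $\lambda_n\ge1$.
Suppose that
\begin{enumerate}
  \item[(i)] $(\forall n>N)$ $V_n-\frac12C\succeq\zeta\Id$;
  \item[(ii)] $(\forall n>N)$ $W_n\succeq W_{n+1}$;
  \item[(iii)] $(\forall\vv\in\gZ)$ $\{W_n\vv\}$ converges in norm.
\end{enumerate}
Then $\{\vz_n\}$ converges weakly to a point of $Z$.
\end{proposition}

\subsection{Convergence of PG and PDHG with LVM}
\label{sec:convergence}

The two propositions yield the main theorems, whose joint proof is in Appendix~\ref{app:main}.

\begin{theorem}[PG with a quadratic term]
\label{thm:pg}
Let $L=\Id$ and $f=\frac12\|A\cdot-\vb\|^2$, and assume that (\ref{eq:problem}) has a solution.
Let $\rho\in(0,1)$, and let $P_\rep{1},\ldots,P_\rep{m}$ be metrics on $\gX$ with $\|AP_\rep{m}^{1/2}\|^2\le2\rho$.
Then the iterates of (\ref{eq:pg}) with the metrics (\ref{eq:lvm}) converge weakly to a solution of (\ref{eq:problem}).
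\end{theorem}

\begin{theorem}[PDHG]
\label{thm:pdhg}
Assume that (\ref{eq:inclusion}) has a solution.
Let $\rho\in(0,1)$, and let $P_\rep{1},\ldots,P_\rep{m}$ and $Q_\rep{1},\ldots,Q_\rep{m}$ be metrics on $\gX$ and $\gY$, respectively, with $\|Q_\rep{m}^{1/2}LP_\rep{m}^{1/2}\|\le\rho$.
Then the iterates of (\ref{eq:pdhg}) with the metrics (\ref{eq:lvm}) converge weakly to a solution of (\ref{eq:inclusion}).
\end{theorem}

By homogeneity, the rescaled metrics (\ref{eq:rescale}) satisfy $\|AP_\rep{j}^{1/2}\|^2=2\rho$ for PG and $\|Q_\rep{j}^{1/2}LP_\rep{j}^{1/2}\|=\rho$ for PDHG, for every $j$.
Hence these statements contain Theorems~3.3 and~3.4 of \citet{SuzukiOno2026} in full: the spaces may be infinite dimensional, and the metrics need not be diagonal or commute.
The bounds for $j<m$ play no role in convergence, although they remain useful for controlling the early iterates.

\subsection{General Metric Sequences}
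\label{sec:general}

Proposition~\ref{prop:fejer} is not tied to the formula (\ref{eq:lvm}).
With infinite products as weights, it gives the following result, which combines Theorems~2.1 and~2.2 of \citet{SuzukiOno2026}.
The proof is in Appendix~\ref{app:general} and is not used for Theorems~\ref{thm:pg} and~\ref{thm:pdhg}.

\begin{theorem}
\label{thm:general}
Consider (\ref{eq:pg}) or (\ref{eq:pdhg}) with $Z\neq\emptyset$.
Let $\gamma,\delta,\zeta>0$, and let $\{\eta_n^{(1)}\}$ and $\{\eta_n^{(2)}\}$ be nonnegative and summable.
Suppose that, for every $n\in\N$,
\begin{enumerate}
  \item[(i)] $P_n\in\gP_\gamma(\gX)$ and $Q_n\in\gP_\delta(\gY)$;
  \item[(ii)] $(1+\eta_n^{(1)})P_{n+1}\succeq P_n$ and $(1+\eta_n^{(2)})Q_{n+1}\succeq Q_n$;
  \item[(iii)] $V_n-\frac12C\succeq\zeta\Id$,
\end{enumerate}
where the conditions on $Q_n$ are omitted for PG.
Then $\{\vz_n\}$ converges weakly to a point of $Z$.
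\end{theorem}

\section{Conclusion}
\label{sec:conclusion}

Up to explicit scalar factors, the metrics of LVM are eventually nonincreasing.
The convergence of PG and PDHG with LVM therefore follows from the argument for a fixed metric together with the identity (\ref{eq:key}).
A fixed metric is the special case in which all representative metrics coincide, so this identity is essentially the only extra work caused by the variation of the metrics.

\appendix

\section{Additional Preliminaries}
\label{app:prelim}

\paragraph{Known results.}
Let $\varphi\in\Gamma_0(\gH)$.
By definition, $\vu\in\partial\varphi(\vx)$ means that $\varphi(\vw)\ge\varphi(\vx)+\ip{\vu}{\vw-\vx}$ for all $\vw\in\gH$.
Adding two such inequalities shows that $\partial\varphi$ is monotone: $\ip{\vu-\vu'}{\vx-\vx'}\ge0$ whenever $\vu\in\partial\varphi(\vx)$ and $\vu'\in\partial\varphi(\vx')$.
We also use three facts from \citet[Corollary~27.3, Theorem~9.1, and Lemmas~2.45 and~2.46]{Bauschke2017}.
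\begin{enumerate}
  \item[(F1)] If $\chi\colon\gH\to\mathbb{R}$ is convex and differentiable, then $\vp$ minimizes $\varphi+\chi$ if and only if $-\nabla\chi(\vp)\in\partial\varphi(\vp)$. In particular, $\vp=\prox_\varphi^U(\vx)$ if and only if $U(\vx-\vp)\in\partial\varphi(\vp)$.
  \item[(F2)] Every function in $\Gamma_0(\gH)$ is weakly sequentially lower semicontinuous.
  \item[(F3)] A bounded sequence in $\gH$ has a weak cluster point, that is, a weak limit of a subsequence. If it has only one, then it converges weakly to that point.
\end{enumerate}

\paragraph{Verification of the common form.}
By (F1), the update (\ref{eq:pg}) means that
\begin{equation*}
  P_n^{-1}(\vx_n-\vx_{n+1})-A^*A\vx_n+A^*\vb\in\partial g(\vx_{n+1}),
\end{equation*}
and $\vp$ solves (\ref{eq:problem}) exactly when $-A^*A\vp+A^*\vb\in\partial g(\vp)$.
With the data (\ref{eq:data-pg}), we have $\partial h=\partial g-A^*\vb$, so these are (\ref{eq:common}) and (\ref{eq:solutions}).
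Likewise, (\ref{eq:pdhg}) means that
\begin{align*}
  P_n^{-1}(\vx_n-\vx_{n+1})-L^*(\vy_n-\vy_{n+1})-L^*\vy_{n+1}&\in\partial f(\vx_{n+1}),\\
  -L(\vx_n-\vx_{n+1})+Q_n^{-1}(\vy_n-\vy_{n+1})+L\vx_{n+1}&\in\partial g^*(\vy_{n+1}).
\end{align*}
With the data (\ref{eq:data-pdhg}), we have $\partial h(\vx,\vy)=\partial f(\vx)\times\partial g^*(\vy)$, so this is (\ref{eq:common}), and (\ref{eq:inclusion}) is the condition in (\ref{eq:solutions}).

\section{The Weighted Metric Sequence}
\label{app:weights}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Let $n\ge(m-2)c$, which is equivalent to $s_n\ge\sigma_{m-1}$.
Then $\psi_j(s_n)=0$ for $j<m-1$, and $\psi_{m-1}(s_n)=1-\psi_m(s_n)=(m-1)c/(n+c)$.
Hence
\begin{equation*}
  (n+c)(V_n-V_\rep{m})=(m-1)c\,(V_\rep{m-1}-V_\rep{m}).
\end{equation*}
The right-hand side does not depend on $n$.
Therefore $\|V_n-V_\rep{m}\|\to0$, and $(n+c)(V_n-V_\rep{m})=(N+c)(V_N-V_\rep{m})$, which rearranges to (\ref{eq:key}).
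\end{proof}

\section{Convergence with Nonincreasing Metrics}
\label{app:fejer}

The proof follows the three steps of \citet{Opial1967}.
The term $C$ is handled by completing a square and by weak lower semicontinuity, as in the treatment of PG by \citet[Appendix~C]{SuzukiOno2026}.

\begin{proof}[Proof of Proposition~\ref{prop:fejer}]
Throughout, $n>N$.
Since $C\succeq0$ and $\lambda_n\ge1$, assumptions (i) and (ii) give
\begin{equation}
\label{eq:bounds}
  \zeta\Id\preceq V_n\preceq W_n\preceq W_{N+1}.
\end{equation}

\emph{Step 1: The weighted distances do not increase.}
Let $\vp\in Z$, and put $\vu:=\vz_n-\vp$ and $\vv:=\vz_{n+1}-\vp$.
Apply the monotonicity of $\partial h$ to (\ref{eq:common}) and (\ref{eq:solutions}).
Since $\ip{S\vv}{\vv}=0$, we obtain
\begin{align*}
  0&\le2\ip{V_n(\vu-\vv)}{\vv}-2\ip{C\vu}{\vv}\\
  &=\|\vu\|_{V_n}^2-\|\vv\|_{V_n}^2-\|\vu-\vv\|_{V_n}^2+\tfrac12\|\vu-\vv\|_C^2-\tfrac12\|\vu+\vv\|_C^2\\
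  &\le\|\vu\|_{V_n}^2-\|\vv\|_{V_n}^2-\zeta\|\vu-\vv\|^2,
\end{align*}
where the last line uses (i).
Multiplying by $\lambda_n\ge1$ and using (ii) yields
\begin{equation*}
  \|\vz_{n+1}-\vp\|_{W_{n+1}}^2+\zeta\|\vz_n-\vz_{n+1}\|^2\le\|\vz_n-\vp\|_{W_n}^2.
\end{equation*}
Thus $\|\vz_n-\vp\|_{W_n}^2$ is nonincreasing and has a finite limit $\ell(\vp)$.
As $Z\neq\emptyset$, it follows that $\vz_n-\vz_{n+1}\to\vzero$ and, by (\ref{eq:bounds}), that $\{\vz_n\}$ is bounded.

\emph{Step 2: Weak cluster points are solutions.}
Put $B:=C+S$ and $\vr_n:=(V_n-C)(\vz_n-\vz_{n+1})$.
Then $\vr_n\to\vzero$ by Step~1 and (\ref{eq:bounds}), and (\ref{eq:common}) says that $\vr_n-B\vz_{n+1}\in\partial h(\vz_{n+1})$.
Since $\ip{B\vz}{\vz}=\|\vz\|_C^2$ for all $\vz$, every $\vw\in\gZ$ satisfies
\begin{equation*}
  h(\vw)\ge h(\vz_{n+1})+\|\vz_{n+1}\|_C^2-\ip{B\vz_{n+1}}{\vw}+\ip{\vr_n}{\vw-\vz_{n+1}}.
\end{equation*}
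The last term tends to zero.
If $\vz_{n+1}\rightharpoonup\vp$ along a subsequence, then (F2) applied to $h+\|\cdot\|_C^2$ gives
\begin{equation*}
  h(\vw)\ge h(\vp)+\|\vp\|_C^2-\ip{B\vp}{\vw}=h(\vp)+\ip{-B\vp}{\vw-\vp}.
\end{equation*}
Hence $-B\vp\in\partial h(\vp)$, that is, $\vp\in Z$.

\emph{Step 3: There is only one weak cluster point.}
Let $\vp$ and $\vq$ be weak cluster points, so that $\vp,\vq\in Z$.
Expanding the square and using (\ref{eq:bounds}), we have
\begin{equation*}
  \|\vz_n-\vq\|_{W_n}^2\ge\|\vz_n-\vp\|_{W_n}^2+2\ip{\vz_n-\vp}{W_n(\vp-\vq)}+\zeta\|\vp-\vq\|^2.
\end{equation*}
Along a subsequence with $\vz_n\rightharpoonup\vp$, the inner product tends to zero by (iii).
Hence $\ell(\vq)\ge\ell(\vp)+\zeta\|\vp-\vq\|^2$.
Exchanging $\vp$ and $\vq$ and adding the two inequalities gives $\vp=\vq$.
By (F3), $\{\vz_n\}$ converges weakly, and its limit lies in $Z$ by Step~2.
\end{proof}

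\section{Convergence with LVM}
\label{app:main}

The proof starts with the usual spectral estimates \citep{PockChambolle2011,SuzukiOno2026}, which we need only for the last representative metric.

\begin{proof}[Proof of Theorems~\ref{thm:pg} and~\ref{thm:pdhg}]
Write $P:=P_\rep{m}$ and, for PDHG, $Q:=Q_\rep{m}$.
For PG, we have $\|A\vx\|^2=\|AP^{1/2}P^{-1/2}\vx\|^2\le2\rho\|\vx\|_{P^{-1}}^2$, and so $V_\rep{m}-\frac12C\succeq(1-\rho)P^{-1}$.
For PDHG, we have
\begin{equation*}
  2\ip{L\vx}{\vy}=2\ip{Q^{1/2}LP^{1/2}P^{-1/2}\vx}{Q^{-1/2}\vy}\le\rho\bigl(\|\vx\|_{P^{-1}}^2+\|\vy\|_{Q^{-1}}^2\bigr),
\end{equation*}
and so $V_\rep{m}-\frac12C=V_\rep{m}\succeq(1-\rho)\Diag(P^{-1},Q^{-1})$.
In either case, $V_\rep{m}-\frac12C\succeq2\zeta\Id$ for some $\zeta>0$.

Since $\|V_n-V_\rep{m}\|\to0$, there is an integer $N\ge(m-2)c$ such that $V_n-\frac12C\succeq\zeta\Id$ for all $n\ge N$.
In particular, $V_N\succeq0$.
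For $n>N$, set $\lambda_n:=(n+c)/(n-N)\ge1$.
By (\ref{eq:key}), the sequence $\{\lambda_nV_n\}$ is nonincreasing and converges in norm to $V_\rep{m}$.
Proposition~\ref{prop:fejer} now gives both theorems.
\end{proof}

\section{Convergence with General Metric Sequences}
\label{app:general}

The weights below are, up to a constant factor, those in the proof of \citet[Lemma~2.3]{CombettesVu2013}.
The last step is the classical proof that a bounded monotone sequence of self-adjoint operators converges pointwise \citep[Section~104]{RieszNagy1955}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $D_n:=P_n^{-1}$ for PG and $D_n:=\Diag(P_n^{-1},Q_n^{-1})$ for PDHG.
Put $\eta_n:=\eta_n^{(1)}+\eta_n^{(2)}$ and $\kappa:=1/(\zeta\min\{\gamma,\delta\})$.
Inversion reverses the order of metrics, because $\|\vx\|_{U^{-1}}^2=\max_{\vu}\bigl(2\ip{\vx}{\vu}-\|\vu\|_U^2\bigr)$.
Thus (ii) gives $D_{n+1}\preceq(1+\eta_n)D_n$, while (i) and (iii) give $D_n\preceq\kappa\zeta\Id\preceq\kappa V_n$.
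Consequently,
\begin{equation}
\label{eq:growth}
  V_{n+1}-V_n=D_{n+1}-D_n\preceq\kappa\eta_nV_n.
\end{equation}
The weights $\lambda_n:=\prod_{k\ge n}(1+\kappa\eta_k)$ are finite and at least one, and $W_n:=\lambda_nV_n$ is nonincreasing by (\ref{eq:growth}).
For $k\ge n$, we have $0\preceq W_n-W_k\preceq W_0$.
Since $\|E\vv\|^2\le\|E\|\,\|\vv\|_E^2$ for every $E\succeq0$, it follows that
\begin{equation*}
  (\forall\vv\in\gZ)\qquad\|(W_n-W_k)\vv\|^2\le\|W_0\|\bigl(\|\vv\|_{W_n}^2-\|\vv\|_{W_k}^2\bigr).
\end{equation*}
The nonnegative nonincreasing sequence $\{\|\vv\|_{W_n}^2\}$ converges, so $\{W_n\vv\}$ is a Cauchy sequence.
Proposition~\ref{prop:fejer} therefore applies with $N=0$.
\end{proof}

\begin{remark}
\citet{SuzukiOno2026} point out that the hat functions may be replaced by any nonnegative partition of unity with bounded variation along $\{s_n\}$.
This variant is covered as well.
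Under (\ref{eq:rescale}), the estimates of Appendix~\ref{app:main} hold for every $j$, so $V_n-\frac12C\succeq\zeta\Id$ for some $\zeta>0$ and all $n$ by convexity.
Then (\ref{eq:growth}) holds with $\kappa:=1/\zeta$ and the summable sequence $\eta_n:=\|V_{n+1}-V_n\|$, and the proof continues as above.
\end{remark}

\end{document}
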